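# A Cut-Set Bound on the Message Size of Distributed Asynchronous Composite Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In synchronous distributed optimization, an agent only needs to send its current estimate. The asynchronous algorithm DAPD of Bianchi, Hachem and Iutzeler converges for all activation probabilities with the same parameters, but it sends one multiplier per neighbor. We ask how much of this traffic is necessary. We prove a cut-set bound for every linear algorithm that has this convergence property (in mean) and uses one proximal step per activation. It implies that, on every undirected network, DAPD on a suitable spanning tree sends at most one vector more than any given such algorithm, at all agents simultaneously. A routed version of DAPD is optimal on directed rings, and optimal up to a polylogarithmic factor on every directed network. In contrast, two vectors per agent suffice on every undirected network once a lower bound on the activation probabilities is known.**

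***Index Terms*—Distributed optimization, Asynchronous algorithms, Primal-Dual algorithm, Lower bounds, Spanning trees.**

## I. Introduction

Let $N\ge 2$ agents cooperate over a network in order to solve

$$\inf_{x\in\mathcal X}\ \sum_{n=1}^N f_n(x)+g_n(x) \tag{1}$$

where $\mathcal X=\mathbb R^K$ and where only agent $n$ has access to $f_n$ and $g_n$. We work under the hypotheses of [1].

**Assumption 1.**

i) Each $f_n$ is convex and differentiable, with an $L$-Lipschitz gradient;

ii) each $g_n$ is proper, convex and lower semi-continuous;

iii) Problem (1) has a minimizer and $\cap_n\operatorname{ri}\operatorname{dom}g_n\neq\emptyset$.

When all agents work at every iteration, the Distributed ADMM+ of Bianchi, Hachem and Iutzeler [1] solves (1) with each agent sending a single vector of $\mathcal X$. When only a random set of agents works and the others remain idle, their Distributed Asynchronous Primal Dual algorithm (DAPD) solves (1) with stepsizes that do not depend on the activation probabilities. They point out that this comes with a change in the messages: an agent must now send a separate multiplier to each neighbor.

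Edge variables also appear in other asynchronous methods [3]–[5]. The recent Goal-PD algorithm [6] removes them, but it activates two neighbors jointly and its stepsizes depend on the activation law. This raises the following question.

*If agents wake up on their own with unknown probabilities, how many vectors must each of them send?*

Let $s_n$ be the number of vectors sent by agent $n$. We prove that, for every set $S$ of agents,

$$\sum_{n\in S}s_n\ \ge\ |S|+c(G-S)-1, \tag{2}$$

where $c(G-S)$ is the number of strongly connected components left when $S$ is removed from the network $G$. For instance, the center of a star must send $N-1$ different vectors, and so must *every* agent of a directed ring. The agents may have any finite amount of private memory, and the bound already holds for quadratic costs. We also show that (2) is sufficient up to one vector per agent on undirected networks, and up to a polylogarithmic factor on directed ones.

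The closest impossibility results are the minimal lifting theorems of Ryu [7], Malitsky and Tam [8], and Morin, Banert and Giselsson [9]. We borrow from them the model of fixed linear operations with one proximal step per function. These theorems bound the total *memory* of a deterministic method, by $N-1$ vectors for $N$ proximal terms. Complexity bounds such as [10] count communication *rounds*. Neither kind of result gives (2), which fails for synchronous algorithms. To our knowledge, no lower bound on the message size caused by asynchronism was known.

Section II defines the communication problem and Section III gives the algorithms used for the upper bounds. Inequality (2) is proved in Section IV and compared with these algorithms in Section V. Section VI treats the case where the activation probabilities have a known lower bound.

## II. Communication problem

The network is a strongly connected directed graph $G$ on $V=\{1,\dots,N\}$, and $m\to n$ means that $n$ receives from $m$. We call $G$ undirected if every arc comes with its reverse.

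**Definition 1.** In a *linear scheme* with *sizes* $(s_n)_{n\in V}$, agent $n$ holds a state $\zeta_n$ in a finite-dimensional space $\mathcal H_n$, initially zero. Its *message* is a linear function of $\zeta_n$ with values in $\mathcal X^{s_n}$. At iteration $k$, a set $\mathcal V^k$ of agents is active.

- An active agent $n$ evaluates $\nabla f_n$ a fixed number of times and $\operatorname{prox}_{\gamma_ng_n}$ once, with $\gamma_n>0$. The output of the latter becomes its estimate $x_n$.
- The arguments of these evaluations and the new state are linear functions of $\zeta_n$, of the current messages of the agents $m\to n$, and of the results of earlier evaluations in the same activation.
- An idle agent keeps its state and its estimate.

The linear maps and the $\gamma_n$ may depend on $G$, $K$ and $L$. They do not otherwise depend on the costs, nor on time.

A vector sent to several neighbors is counted once. As in the coordinate descent framework of [1], idle agents compute nothing, so an agent that wakes up only sees the latest message of each neighbor.

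**Assumption 2.** The sequence $(\mathcal V^k)_k$ is i.i.d. and $p_n\triangleq\mathbb P[n\in\mathcal V^1]>0$ for all $n$.

**Definition 2.** A linear scheme is *universal* if, whenever Assumptions 1 and 2 hold, there is a possibly random minimizer $x^\star$ of (1) such that $\mathbb E\|x_n^k-x^\star\|\to0$ for all $n$. Sizes $(s_n)$ are *feasible* if some universal scheme has them.

We use two standard consequences of Assumption 1. First, $x^\star$ is a minimizer if and only if there are $h_n\in\nabla f_n(x^\star)+\partial g_n(x^\star)$ with $\sum_nh_n=0$. Second, cocoercivity and Young's inequality give, for all $x,x',y\in\mathcal X$,

$$\langle\nabla f_n(x)-\nabla f_n(x'),y\rangle\ge-\tfrac L4\|x-x'-y\|^2. \tag{3}$$

## III. DAPD along a tree

### A. Routed DAPD

In DAPD, agent $m$ uses the variables of its neighbor $n$ only through $w_{nm}=x_n+\rho\lambda_{\{n,m\}}(n)$.¹ Such variables are familiar from the primal-dual method of multipliers [12] and from passivity-based methods [13]. We let intermediate agents relay them.

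Let $\mathcal T$ be any tree on $V$, with degrees $d_n$. For each edge $\{n,m\}$ of $\mathcal T$, choose a directed path of $G$ from $n$ to $m$ and another from $m$ to $n$. Each hop of each of these *routes* carries one *register* in $\mathcal X$, written by the tail of the hop and read by its head.

Denote by $w_{nm}$ the first register of the route from $n$ to $m$, and by $v_{nm}$ the last register of the route from $m$ to $n$. Let $\tau,\rho>0$ and $\theta=\tau/\rho$.

---

**Routed DAPD**

Initialization: all variables are zero.

At each iteration, every active agent $n$ does the following.

- With $m$ ranging over its neighbors in $\mathcal T$, it computes

$$x_n^+=\operatorname{prox}_{\tau g_n/d_n}\Big((1-\theta)x_n-\frac\tau{d_n}\nabla f_n(x_n)+\frac\theta{d_n}\sum_mv_{nm}\Big), \tag{4a}$$

$$w_{nm}^+=x_n^++\frac{w_{nm}-v_{nm}}2. \tag{4b}$$

- For each of its other registers $w$, it sets $w^+=(w+v)/2$, where $v$ is the preceding register on the route.

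---

The size $s_n$ is the number of hops with tail $n$. If $\mathcal T$ is a spanning tree of an undirected $G$ and all routes have one hop, this is DAPD on $\mathcal T$, and $s_n=d_n$.

¹ We use the update of [2, Sec. IV-C]. In the primal update printed in [1], the sign of $\lambda_{\{n,m\}}(m)$ is reversed.

**Proposition 1.** *If $\tau^{-1}-\rho^{-1}>L/2$, then Routed DAPD is universal. It also converges almost surely.*

*Proof:* Let $\mathsf T$ be the map that updates all agents, and let $\kappa=\theta^{-1}-1>0$. Equip the states $\zeta=(x,w)$ with the norm $\|\zeta\|^2=\|w\|^2+\kappa\sum_nd_n\|x_n\|^2$, for which the blocks of different agents are orthogonal. Equation (4a) means that

$$\kappa d_n(x_n-x_n^+)+\sum_m(v_{nm}-x_n^+)-\rho\nabla f_n(x_n)\in\rho\,\partial g_n(x_n^+). \tag{5}$$

Apply $\mathsf T$ to two states, and let a hat denote the difference between corresponding quantities. The monotonicity of $\partial g_n$ and (3) give

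$$2\sum_m\langle\hat x_n^+-\hat v_{nm},\hat x_n^+\rangle\le\kappa d_n\big(\|\hat x_n\|^2-\|\hat x_n^+\|^2\big)-\Big(\kappa d_n-\frac{\rho L}2\Big)\|\hat x_n^+-\hat x_n\|^2.$$

The vector $2w^+-w$ has entries $2x_n^+-v_{nm}$ on first registers and $v$ on the others. Every register is read exactly once as some $v$, hence

$$\|2\hat w^+-\hat w\|^2=\|\hat w\|^2+4\sum_{n,m}\langle\hat x_n^+-\hat v_{nm},\hat x_n^+\rangle.$$

The left side equals $2\|\hat w^+\|^2+2\|\hat w^+-\hat w\|^2-\|\hat w\|^2$. Since $d_n\ge1$, we obtain

$$\|\hat\zeta^+\|^2\le\|\hat\zeta\|^2-\Big(1-\frac{\rho L}{2\kappa}\Big)\|\hat\zeta^+-\hat\zeta\|^2.$$

The stepsize condition reads $\rho L<2\kappa$, so $\mathsf T$ is averaged.

At a fixed point, the registers are constant along each route, so $v_{nm}=w_{mn}$. Then (4b) gives $2x_n=w_{nm}+w_{mn}=2x_m$ on each edge of $\mathcal T$. Summing (5) over $n$ shows that the common value is a minimizer.

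Conversely, given $x^\star$ and $(h_n)$, there is a flow $\lambda_{nm}=-\lambda_{mn}$ on $\mathcal T$ with $\sum_m\lambda_{nm}=-h_n$. Setting $x_n=x^\star$ and putting $x^\star+\rho\lambda_{nm}$ on the route from $n$ to $m$ gives a fixed point $\zeta^\star$.

Under Assumption 2, random block updates of an averaged operator with a fixed point converge almost surely to a fixed point [1, Th. 2], [11]. Moreover, the conditional expected increment of $\sum_np_n^{-1}\|\zeta_n^k-\zeta_n^\star\|^2$ is $\|\mathsf T\zeta^k-\zeta^\star\|^2-\|\zeta^k-\zeta^\star\|^2\le0$. The iterates are thus bounded in $L^2$, so they also converge in mean. ∎

### B. The complete graph

On the complete graph, give each agent one register $w_n$ and run (4) with $d_n=1$ and $v_n=2\bar w-w_n$, where $\bar w$ is the average of the registers. This is the usual product-space splitting.

The map $w\mapsto v$ is an isometry, so the proof of averagedness is unchanged. At a fixed point, $x_n=\bar w$ and $\sum_n(v_n-x_n)=0$, so $\bar w$ is a minimizer. The choice $x_n=x^\star$, $w_n=x^\star-\rho h_n$ is a fixed point. Hence $s_n\equiv1$ is feasible on the complete graph.

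## IV. A lower bound on the sizes

Fix a universal scheme. The idea is that when some agents are much faster than the others, the slow ones act on a subnetwork that has reached equilibrium. The gain of this loop must stay bounded, which forces the diagonal blocks of the iteration matrix to have large rank. On the other hand, the freedom in the multipliers lowers the rank of the whole matrix. The messages have to make up the difference.

### A. Reduction to a linear system

Throughout this section, $f_n=0$ and exactly one agent is active at each iteration. Let $\Pi_n$ be the projection of $\mathcal H=\oplus_n\mathcal H_n$ onto $\mathcal H_n$. The activation of $n$ has the form

$$x_n\leftarrow\operatorname{prox}_{\gamma_ng_n}(C_n\zeta),\qquad\zeta\leftarrow\zeta-\Pi_nA\zeta+B_nx_n$$

for linear maps $A:\mathcal H\to\mathcal H$, $B_n:\mathcal X\to\mathcal H_n$ and $C_n:\mathcal H\to\mathcal X$. For $\sigma\in[0,1]^N$, define

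$$A^\sigma=A-\sum_n\sigma_nB_nC_n,\qquad T_n^\sigma=I-\Pi_nA^\sigma.$$

The other agents see $\zeta_m$ only through the message of $m$. Therefore

$$\Pi_nA^\sigma\Pi_m=0\ \text{ unless }n=m\text{ or }m\to n,\qquad\operatorname{rank}\big((I-\Pi_m)A^\sigma\Pi_m\big)\le Ks_m. \tag{6}$$

For $\sigma\in(0,1)^N$ and $a\in\mathcal X^N$, consider the strongly convex costs

$$g_n(x)=\frac{(1-\sigma_n)\|x\|^2/2-\langle a_n,x\rangle}{\gamma_n\sigma_n}. \tag{7}$$

Then $\operatorname{prox}_{\gamma_ng_n}(y)=\sigma_ny+a_n$, so activating $n$ applies the affine map $F_n(\zeta)=T_n^\sigma\zeta+B_na_n$. Let $x^\star$ be the unique minimizer and put $y_n^\star=(x^\star-a_n)/\sigma_n$. Since $\mathbb E\|x_n^{k+1}-x^\star\|\ge p_n\sigma_n\mathbb E\|C_n\zeta^k-y_n^\star\|$, we have

$$\mathbb E\|C_n\zeta^k-y_n^\star\|\to0 \tag{8}$$

for all $n$, all costs (7) and all positive probability vectors $p$. Only (6) and (8) are used below.

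We first remove the useless part of the state, as in the Kalman decomposition, while keeping the block structure. Let $\mathcal R$ be the smallest subspace that contains the ranges of the $B_n$ and is invariant under all $\Pi_nA$. Let $\mathcal N$ be the largest subspace of $\cap_n\ker C_n$ that is invariant under all $\Pi_nA$. Neither changes when $A$ is replaced by $A^\sigma$.

The space $\mathcal R$ contains all iterates and is spanned by vectors that each lie in one block. We may thus replace $\mathcal H$ by $\mathcal R$. Next, $\oplus_n(\mathcal N\cap\mathcal H_n)$ is invariant under all $\Pi_n$ and $\Pi_nA$, and it is annihilated by all $C_n$. We may thus pass to the quotient by it. Both operations preserve (6) and (8), so from now on

$$\mathcal R=\mathcal H,\qquad\mathcal N\cap\mathcal H_n=\{0\}\ \text{ for all }n. \tag{9}$$

As $\Pi_nA^\sigma\mathcal N\subset\mathcal N\cap\mathcal H_n$, every $A^\sigma$ vanishes on $\mathcal N$. A bar will denote the map induced on $\mathcal H/\mathcal N$. We set $r=\dim\mathcal H/\mathcal N$, and $D_t=\sum_nt_n\Pi_n$ for $t\in\mathbb C^N$.

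**Lemma 1.**

*i) For $\sigma\in(0,1)^N$ and any positive probability vector $p$, the map $\overline{D_pA^\sigma}$ is invertible.*

*ii) For $\sigma\in[0,1]^N$ and $t\in\mathbb C^N$, the spectral radius of $\sum_nt_nT_n^\sigma$ is at most $\sum_n|t_n|$.*

*iii) For $\sigma\in(0,1)^N$ and $a\in\mathcal X^N$, there is $\zeta$ such that $A^\sigma\zeta=\sum_nB_na_n$ and $C_n\zeta=y_n^\star$ for all $n$.*

*Proof:* Fix $\sigma\in(0,1)^N$ and $p$. For a finite sequence $u$ of agents, let $F_u$ be the corresponding composition of the $F_n$, and let $T_u$ be its linear part. Let $\xi_k$ be a sequence of $k$ independent draws from $p$.

In (8), condition on the first activations being $v$ and the last ones being $u$. This event has a fixed positive probability, so

$$\mathbb E\|C_nF_uF_{\xi_k}F_v(0)-y_n^\star\|\to0. \tag{10}$$

Subtracting the same relation for empty $v$ gives $\mathbb E\|C_nT_uT_{\xi_k}F_v(0)\|\to0$.

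As $v$ and $a$ vary, the span of the $F_v(0)$ contains the ranges of the $B_n$ and is invariant under the $T_n^\sigma$. It is thus $\mathcal H$. The common kernel of the maps $C_nT_u$ is $\mathcal N$. Since the dimension is finite,

$$\mathbb E\|\overline{T_{\xi_k}}\|\to0. \tag{11}$$

Now $\mathbb E\,\overline{T_{\xi_k}}=(I-\overline{D_pA^\sigma})^k$, which proves i).

If no $t_n$ vanishes, take $p_n$ proportional to $|t_n|$. Expanding the power gives

$$\Big\|\Big(\sum_nt_n\overline{T_n^\sigma}\Big)^k\Big\|\le\Big(\sum_n|t_n|\Big)^k\,\mathbb E\|\overline{T_{\xi_k}}\|.$$

On $\mathcal N$, the map $\sum_nt_nT_n^\sigma$ is multiplication by $\sum_nt_n$. This proves ii) for such $t$ and $\sigma$. The other cases follow by continuity of the spectral radius.

Finally, (10) with empty $v$ shows that $\mathbb E\zeta^k$ converges modulo $\mathcal N$ to some $\zeta$, and that $C_nF_u(\zeta)=y_n^\star$ for all $n$ and $u$. Hence $C_nT_u(F_m(\zeta)-\zeta)=0$ for all $n,u,m$. This means that $F_m(\zeta)-\zeta\in\mathcal N\cap\mathcal H_m=\{0\}$. Summing over $m$ gives iii). ∎

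### B. Fast and slow agents

Consider the polynomial

$$P^\sigma(t)=\det(I+D_tA^\sigma).$$

For $U\subset V$, let $\deg_U$ be the total degree in the variables $(t_n)_{n\in U}$. Let $A^\sigma_{UU}$ be the diagonal block of $A^\sigma$ on $\oplus_{n\in U}\mathcal H_n$. The next lemma is where arbitrarily unequal probabilities are needed.

**Lemma 2.** *For all $\sigma\in[0,1]^N$ and $U\subset V$, we have $\deg_UP^\sigma\le\operatorname{rank}A^\sigma_{UU}$.*

*Proof:* We have $I+D_tA^\sigma=(1+\sum_nt_n)I-\sum_nt_nT_n^\sigma$. By Lemma 1-ii),

$$\sum_n|t_n|<\Big|1+\sum_nt_n\Big|\quad\Longrightarrow\quad P^\sigma(t)\ne0. \tag{12}$$

Fix $t\in(0,\infty)^N$ with $\sum_nt_n<1/2$. Let $\phi(R,\delta)$ be the value of $P^\sigma$ at the point with coordinates $Rt_n$ for $n\in U$ and $\delta t_n$ for $n\notin U$. Put $\alpha=\sum_{n\in U}t_n$ and $\beta=\sum_{n\notin U}t_n$. For $R\ge0$ and complex $|\delta|\le1$,

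$$|1+R\alpha+\delta\beta|\ge1+R\alpha-|\delta|\beta>R\alpha+|\delta|\beta.$$

By (12), all roots $\delta_j$ of $\phi(R,\cdot)$ lie outside the unit disk. Consequently,

$$|\phi(R,1)|=|\phi(R,0)|\prod_j|1-\delta_j^{-1}|\le2^{\dim\mathcal H}|\phi(R,0)|.$$

The polynomial $\phi(R,0)=\det(I+R\,(D_t)_{UU}A^\sigma_{UU})$ has degree at most $\operatorname{rank}A^\sigma_{UU}$. Letting $R\to\infty$ shows that the same holds for $\phi(R,1)$.

The coefficient of $R^j$ in $\phi(R,1)$ is the part of $P^\sigma$ of degree $j$ in $(t_n)_{n\in U}$, evaluated at $t$. For $j>\operatorname{rank}A^\sigma_{UU}$, this part vanishes on an open set of $t$, hence identically. ∎

### C. Counting ranks

For $J\subset V$, write $A^J$ and $P^J$ for the choice $\sigma_n=0$ on $J$ and $\sigma_n=1/2$ elsewhere. This corresponds to pinning the estimates of the agents in $J$.

**Lemma 3.**

*i) There is a nonzero homogeneous polynomial $\Psi$ of degree $r$ such that, for every $n$, the homogeneous part of degree $r$ of $P^{\{n\}}$ is a nonzero multiple of $\Psi$.*

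*ii) For nonempty $J$, $\operatorname{rank}A^J\le r-K(|J|-1)$.*

*Proof:* Let $\omega_n=\gamma_n^{-1}/\sum_m\gamma_m^{-1}$. For $\sigma\equiv1/2$, the costs (7) give $x^\star=2\sum_m\omega_ma_m$ and $y_n^\star=4\sum_m\omega_ma_m-2a_n$.

For $a\in\mathcal X^J$, put $B_Ja=\sum_{n\in J}B_na_n$, and let $\Omega_Ja\in\mathcal X^J$ have all its components equal to $\sum_{m\in J}\omega_ma_m$. Put $C_J\zeta=(C_n\zeta)_{n\in J}$. Applying Lemma 1-iii) to a basis of $\mathcal X^J$ gives a linear map $Z_J:\mathcal X^J\to\mathcal H$ such that

$$A^\emptyset Z_J=B_J,\qquad C_JZ_J=4\Omega_J-2I.$$

It follows that

$$A^J=A^\emptyset+\tfrac12B_JC_J=A^\emptyset W_J,\qquad W_J\triangleq I+\tfrac12Z_JC_J.$$

The map $W_J$ is the identity on $\mathcal N$. It has the same determinant and the same nullity as $I+\frac12C_JZ_J=2\Omega_J$. Thus $\det W_{\{n\}}=(2\omega_n)^K$ and $\dim\ker W_J=K(|J|-1)$.

Since $A^J$ vanishes on $\mathcal N$, we have $P^J(t)=\det(I+\overline{D_tA^J})$. Its part of degree $r$ is

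$$\det\overline{D_tA^J}=\Psi(t)\det W_J,\qquad\Psi(t)\triangleq\det\overline{D_tA^\emptyset}.$$

Lemma 1-i) shows that $\Psi\ne0$, which proves i). The kernel of $A^J$ contains the direct sum $\mathcal N\oplus\ker W_J$, which proves ii). ∎

These lemmas yield the main result.

**Theorem 1.** *If the sizes $(s_n)$ are feasible on $G$, then (2) holds for every $S\subset V$. This remains true if convergence is only required for $f_n=0$, the quadratic costs (7), and one active agent per iteration.*

*Proof:* Partition $V$ into $q=|S|+c(G-S)$ sets $U_1,\dots,U_q$: first the strongly connected components of $G-S$ in topological order, then the singletons of $S$. Pick $n_i\in U_i$ and let $J=\{n_1,\dots,n_q\}$.

The rows of $A^\sigma$ that belong to $U_i$ depend only on $(\sigma_n)_{n\in U_i}$. Hence $A^J_{U_iU_i}=A^{\{n_i\}}_{U_iU_i}$. By Lemma 2 and Lemma 3-i),

$$\sum_i\operatorname{rank}A^J_{U_iU_i}\ \ge\ \sum_i\deg_{U_i}P^{\{n_i\}}\ \ge\ \sum_i\deg_{U_i}\Psi\ \ge\ r.$$

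Now erase the messages of $S$ by setting

$$A'=A^J-\sum_{m\in S}(I-\Pi_m)A^J\Pi_m.$$

By (6), $A'$ is block triangular for the partition, with diagonal blocks $A^J_{U_iU_i}$. Its rank is at least the sum of their ranks, as in the acyclic subgraph bound of index coding [14]. Using (6) again and then Lemma 3-ii),

$$r\le\operatorname{rank}A'\le\operatorname{rank}A^J+K\sum_{m\in S}s_m\le r-K(q-1)+K\sum_{m\in S}s_m.$$

This is (2). ∎

## V. Optimal message sizes

### A. Undirected networks

Taking $S=\{n\}$ in (2) gives $s_n\ge c(G-n)\ge1$. To use all sets $S$ at once, we need the following extension of a theorem of Win [15], due to Ellingham, Nam and Voss [16].

*Let $G$ be a connected undirected graph and let $(b_n)$ be positive integers. If $c(G-S)\le2+\sum_{n\in S}(b_n-2)$ for all $S\subset V$, then $G$ has a spanning tree with degrees $d_n\le b_n$.*

**Theorem 2.** *Let $G$ be undirected.*

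*i) For any feasible sizes $(s_n)$, there is a spanning tree on which DAPD has sizes $d_n\le s_n+1$ for all $n$.*

*ii) Let $\Delta^\star$ be the least maximum degree of a spanning tree. The least feasible value of $\max_ns_n$ is $\Delta^\star-1$ or $\Delta^\star$.*

*iii) If $G$ is a tree, $(s_n)$ is feasible if and only if $s_n\ge d_n$ for all $n$.*

*iv) If $G$ is bipartite, the least feasible value of $\sum_ns_n$ is $2N-2$. DAPD attains it on any spanning tree.*

*v) The sizes $s_n\equiv1$ are feasible if and only if $G$ is complete.*

*Proof:* By (2), the integers $b_n=s_n+1$ satisfy the hypothesis above. This gives i), and ii) follows from Proposition 1.

In a tree, $c(G-n)=d_n$, which gives iii).

If $S$ is one side of a bipartite graph, then $c(G-S)=N-|S|$, so $\sum_{n\in S}s_n\ge N-1$. Adding the bounds for the two sides gives iv).

If $n$ and $m$ are not adjacent, then $S=V\setminus\{n,m\}$ gives $\sum_{j\in S}s_j\ge|S|+1$. Together with Section III-B, this gives v). ∎

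Both values in ii) occur: $\Delta^\star$ on trees, and $\Delta^\star-1$ on complete graphs with $N\ge3$. Hence the additive one in i) cannot be removed.

### B. Directed networks

We use the low-diameter decomposition of Bringmann, Fischer, Haeupler and Latypov [17, Th. 2.1].

*Take a directed graph with $\nu$ nodes and positive integer arc lengths bounded by a polynomial in $\nu$. For any $D\ge1$, there is a random set of arcs with two properties. Each arc belongs to it with probability at most $\mu/D$ times its length, where $1\le\mu=O(\log\nu\log\log\nu)$. Two nodes that remain strongly connected after its removal are within distance $D$ of each other, in both directions, in the original graph.*

**Theorem 3.**

*i) On a directed ring, $(s_n)$ is feasible if and only if $s_n\ge N-1$ for all $n$.*

*ii) On any strongly connected $G$ and for any feasible $(s_n)$, there are a tree and routes for which Routed DAPD has sizes at most $O(\log^2N\log\log N)\,s_n$ for all $n$.*

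*Proof:* i) Removing one agent leaves $N-1$ strongly connected components, so $s_n\ge N-1$. Conversely, the two routes of a tree edge together go once around the ring. Routed DAPD therefore has $s_n=N-1$.

ii) Replacing $s_n$ by $\min(s_n,N)$ preserves (2), so assume $1\le s_n\le N$. We add the edges of $\mathcal T$ one at a time, using an exponential potential as in online routing [18].

Suppose that the current forest has $j\ge2$ components and that agent $n$ writes $\ell_n$ registers so far. Put

$$y_n=\frac{e^{\ell_n/(2s_n)}}{s_n},\qquad Y=\sum_ns_ny_n,\qquad b_n=\Big\lceil\frac{N^2y_n}Y\Big\rceil.$$

Then $1\le b_n\le N^2$ and $\sum_ns_nb_n\le2N^2$.

Replace each agent $n$ by an arc $n^-\to n^+$ of length $Nb_n$, and each arc $m\to n$ by an arc $m^+\to n^-$ of length one. Decompose this graph with $D=5\mu N^3/(j-1)$. Let $S$ be the set of agents $n$ for which some arc leaving $n^-$ or $n^+$ is removed. Then $\mathbb P[n\in S]\le2\mu Nb_n/D$, so $\mathbb E\sum_{n\in S}s_n<j-1$.

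For some outcome, (2) thus gives $|S|+c(G-S)<j$. Some strongly connected component of $G-S$ then contains agents $n$ and $m$ from different components of the forest. The nodes $n^-$ and $m^-$ are within distance $D$ in both directions. Add the edge $\{n,m\}$, with the two shortest paths as routes.

Agent $i$ gains $e_i\le2$ registers, and $\sum_ie_ib_i\le2D/N$. Since $e^u-1\le2u$ on $[0,1]$, the potential $Y$ increases by at most

$$\sum_ie_iy_i\le\frac{2DY}{N^3}=\frac{10\mu Y}{j-1}.$$

Initially $Y=N$, so at the end $\ln Y\le\ln N+10\mu(1+\ln N)$. The claim follows from $\ell_n\le2s_n\ln Y$. ∎

### C. Illustrations

Table I lists exact values given by Theorems 2 and 3. The third row uses the fact that these graphs are bipartite and have a Hamiltonian path.

**Table I.** Optimal sizes of universal schemes, $N\ge3$.

| Network | Least $\max_ns_n$ | Least $\sum_ns_n$ |
|---|---|---|
| Complete graph | $1$ | $N$ |
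| Star | $N-1$ | $2N-2$ |
| Path, even ring, grid, hypercube | $2$ | $2N-2$ |
| Directed ring | $N-1$ | $N(N-1)$ |

## VI. A two-vector algorithm for bounded probabilities

We finally show that (2) is the cost of not knowing the activation law. Let $G$ be undirected, with Laplacian $\Lambda$. For $z=(x,y)\in\mathcal X^N\times\mathcal X^N$, define the skew-symmetric map $\Gamma z=(\Lambda y,-\Lambda x)$. Let $\mathsf J_n(x_n,y_n)=(\operatorname{prox}_{\gamma g_n}(x_n),y_n)$.

The following scheme is an asynchronous form of Malitsky's reflected gradient method [19]. Agent $n$ holds $z_n=(x_n,y_n)$ and sends $w_n\in\mathcal X^2$.

---

**Two-vector algorithm**

Initialization: $z=w=0$.

At each iteration, every active agent $n$ computes

$$z_n^+=\mathsf J_n\big(z_n-\gamma(\nabla f_n(x_n),0)-\gamma(\Gamma w)_n\big),\qquad w_n^+=2z_n^+-z_n.$$

---

**Proposition 2.** *For every $p\in(0,1]$, there is $\gamma>0$, depending only on $p$, $L$ and $G$, with the following property. If Assumptions 1 and 2 hold and $\min_np_n\ge p$, then all estimates converge to a common minimizer of (1), almost surely and in mean.*

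*Proof:* Call $z^\star=(x^\star,y^\star)$ a solution if $\Lambda x^\star=0$ and $-(\Lambda y^\star)_n\in\nabla f_n(x_n^\star)+\partial g_n(x_n^\star)$ for all $n$. The range of $\Lambda$ consists of the vectors with zero sum. Hence solutions exist, and their $x$-parts are the consensus vectors over minimizers. Fix a solution $z^\star$.

Let $\tilde z$ be the result of updating all agents, and put $\Delta=\tilde z-z$ and $\delta=w-z$. Let $u_n$ be the value of $(\Gamma w)_n$ that agent $n$ used at its last activation, initially zero, and put $e=\Gamma w-u$.

Take $\gamma L\le1$. Monotonicity, (3) and the skew-symmetry of $\Gamma$ give

$$\|\tilde z-z^\star\|^2-\|z-z^\star\|^2\le-\tfrac12\|\Delta\|^2-2\gamma\langle\Gamma(w-z^\star),\Delta-\delta\rangle. \tag{13}$$

An activation replaces $(z_n,\delta_n,u_n)$ by $(\tilde z_n,\Delta_n,(\Gamma w)_n)$ and changes $w_n$ by $2\Delta_n-\delta_n$. In particular, $e_n^+=\mathbf 1_{\{n\text{ idle}\}}e_n+(\Gamma(w^+-w))_n$. Writing $\mathbb E_k$ for the expectation given the past, Young's inequality yields

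$$\mathbb E_k\|e^+\|^2\le\Big(1-\frac p2\Big)\|e\|^2+\frac{15\|\Gamma\|^2}p\big(\|\Delta\|^2+\|\delta\|^2\big). \tag{14}$$

Let $\eta=p/(120\|\Gamma\|^2)$ and

$$\mathcal L=\sum_n\frac1{p_n}\Big(\|z_n-z_n^\star\|^2+2\gamma\langle u_n-(\Gamma z^\star)_n,\delta_n\rangle+\tfrac14\|\delta_n\|^2\Big)+\eta\|e\|^2.$$

By (13) and (14),

$$\mathbb E_k\mathcal L^+-\mathcal L\le-\tfrac18\big(\|\Delta\|^2+\|\delta\|^2\big)-\tfrac{\eta p}2\|e\|^2+2\gamma\langle e,\delta\rangle. \tag{15}$$

Since $u-\Gamma z^\star=\Gamma(z-z^\star+\delta)-e$, the quantity $\mathcal L$ is a quadratic form in $(z-z^\star,\delta,e)$. At $\gamma=0$, this form is positive definite and the right side of (15) is negative definite in $(\Delta,\delta,e)$. Both properties persist for small $\gamma>0$, uniformly over $(p_n)\in[p,1]^N$.

For such $\gamma$, $\mathcal L$ is a nonnegative supermartingale. Hence $(z^k)$ is bounded in $L^2$. Almost surely, $\Delta$, $\delta$ and $e$ tend to zero and $\sum_np_n^{-1}\|z_n^k-z_n^\star\|^2$ converges. By taking a countable dense set of solutions, the latter holds almost surely for all solutions at once.

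Since $\Delta,\delta\to0$ and the update is continuous, every cluster point of $(z^k)$ is a solution. Choosing one as $z^\star$ shows that the sequence converges almost surely. The $L^2$ bound gives convergence in mean. ∎

## VII. Conclusion

On an undirected network, one vector per agent suffices for synchronous composite optimization, and two suffice under random activations with a known lower bound on the probabilities. Without this knowledge, the best possible maximum message size is $\Delta^\star-1$ or $\Delta^\star$. DAPD on a spanning tree is then optimal to within one vector at every agent.

The lower bound concerns convergence in mean of the schemes of Definition 1. It does not cover protocols in which idle agents process every incoming message, since they could rebuild (4b) from $x_n^+$ alone. Nor does it cover protocols that test counters and wait for their neighbors [20]. We do not know whether almost sure convergence alone implies (2), or whether the logarithmic factors in Theorem 3 are needed.
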